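\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\EXP}{\mathbf{E}}

\begin{document}

\title{A short analysis of budgeted parallel search on conditional Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In budgeted tree search a processor explores at most $b$ nodes and hands back the rest of its
subtree as new jobs. For a critical Galton-Watson tree with offspring variance
$0<\sigma^2<\infty$, conditioned to have $n$ nodes, Avis and Devroye showed that the number of
restarts per node tends in probability to a constant $1/\mu_b$ for each fixed $b$, and that
$\mu_b\sim\sqrt{8b/(\pi\sigma^2)}$ as $b\to\infty$. We give a short proof of this theorem that
uses neither Brownian excursion nor a local limit theorem. It rests on one inequality, which
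compares the jobs with a sequence of independent random variables. The proof also shows that
the first of the two statements remains true when the variance is infinite.
\end{abstract}

\section{Introduction}

A large tree can be traversed in parallel by giving disjoint subtrees to different processors,
but the sizes of these subtrees are rarely known in advance. Avis and Jordan (2015, 2016) balance
the load by {\em budgeting}: a worker stops after $b$ nodes and places the roots of the subtrees
that it has not searched on a common job list. Each of these roots causes a restart, and so one
would like to know how many there will be.

Avis and Devroye (2017) answered this question for critical Galton-Watson trees with finite,
positive offspring variance, conditioned to have $n$ nodes. For fixed $b$ there are about
$n/\mu_b$ restarts, where $\mu_b$ is the expected size of the first job in an unconditional tree.
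They also found the asymptotic value of $\mu_b$ for large $b$. The result is reviewed in Avis and
Jordan (2017), and the original proof is the only one that we know.

That proof works inside the conditional tree, where the jobs are dependent. Convergence to
Brownian excursion shows that the depth first walk of the tree has height of order $\sqrt n$
most of the time. The cycle lemma and a local limit theorem show, uniformly over such heights,
that a job behaves nearly as it would without the conditioning. A second moment argument then
combines these estimates.

The purpose of this paper is to show that all of these steps can be avoided. We bound the
probability that an {\em unconditional} tree has $n$ nodes and $r$ jobs by the probability that
$r$ independent bounded random variables add up to $n$. This is exponentially small unless $r$
is near $n/\mu_b$. The event that the tree has $n$ nodes is not exponentially unlikely, so the
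bound survives the conditioning. We never need the distribution, or even the mean, of the size
of a job in the conditional tree.

Several ingredients come from earlier work. Avis and Devroye already treat jobs as consecutive
stretches of the preorder, and they remark informally on the independence of jobs in a
Galton-Watson tree. Our Lemma~\ref{blocks} is a precise form of that remark. Dividing an
exponential bound by the probability of the conditioning event is a standard device for random
trees, see, e.g., Marckert and Mokkadem (2003) and Dembo, M\"orters and Sheffield (2005). Our
Lemma~\ref{size} is well known, and its proof adapts the supermultiplicativity argument in
Lemma~3.1 of the latter paper. The generating function calculation in Lemma~\ref{mean} is
classical. Our contribution is the observation that these few facts prove the whole theorem.
Beyond the extinction of critical trees, the only results quoted in the proof are Hoeffding's
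inequality and, for the asymptotics of $\mu_b$, the Tauberian theorem for power series.

In Section 2 we describe the search, and in Section 3 we give the model and state the theorem.
Section 4 contains the three lemmas, from which the theorem is deduced in Section 5. Finally, in
Section 6 we show that for finite variance the same method allows budgets $b=o(n/\log n)$.

\section{Budgeted tree search}

Let $t$ be a finite rooted ordered tree with $|t|$ nodes, and let $t_v$ be the subtree formed by
a node $v$ and its descendants. Fix an integer budget $b\ge1$. The {\em job} started at $v$
explores the first $\min(|t_v|,b)$ nodes of $t_v$ in preorder. It returns to the job list all
children of these nodes that it has not explored itself. The first job starts at the root, and
every returned node starts another job. This is Algorithm~1 of Avis and Devroye (2017), in which
the start node is not counted and the $b$-th node after it is the first one returned. We write
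$J(t)$ for the number of jobs, so that there are $J(t)-1$ restarts. This number does not depend on
how the jobs are scheduled.

The subtrees at the nodes returned by a job partition the part of $t_v$ that it leaves unexplored.
By induction, every node of $t$ is explored by exactly one job.

The {\em word} of $t$ lists the numbers of children of its nodes in preorder. As is well known,
it determines $t$ (see, e.g., Le Gall, 2005). Each job explores nodes that are consecutive in
preorder, so the jobs cut the word into $J(t)$ {\em blocks}. For example, with $b=3$ the word
$3\,1\,2\,0\,0\,0\,2\,1\,0\,0$ is cut as
\[
3\,1\,2 \mid 0 \mid 0 \mid 0 \mid 2\,1\,0 \mid 0 ,
\]
giving six jobs and five restarts. A job that has read the letters $k_1,\ldots,k_j$ has
discovered $1+k_1+\cdots+k_j$ nodes, counting its start node, and has explored $j$ of them. Hence
its block ends at the first $j$ for which
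\begin{equation}\label{stop}
j=b \qquad\text{or}\qquad 1+k_1+\cdots+k_j=j .
\end{equation}
Note that this rule is the same for every job and involves only the letters of its own block.

\section{The probabilistic model and the main result}

Let $\xi$ be a random variable on the nonnegative integers, and put $p_k=\PROB\{\xi=k\}$. In the
Galton-Watson tree $T$, the numbers of children of the nodes are independent copies of $\xi$.
Thus, if a tree $t$ has the word $k_1\cdots k_n$, then
\begin{equation}\label{product}
\PROB\{T=t\}=p_{k_1}\cdots p_{k_n}.
\end{equation}
We assume throughout that $T$ is critical, that is, $\EXP\{\xi\}=1$ and $p_1<1$. Then $p_0>0$,
the variance $\sigma^2$ of $\xi$ lies in $(0,\infty]$, and $T$ is finite with probability one
(Athreya and Ney, 1972). Every generation has expected size one, and so $\EXP\{|T|\}=\infty$.

Call $n$ {\em admissible} if $\PROB\{|T|=n\}>0$. All limits in $n$ are taken along admissible
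values. Let $T_n$ be $T$ conditioned on $|T|=n$, let $R_n=J(T_n)-1$ be its number of restarts,
and define
\[
\mu_b=\EXP\{\min(|T|,b)\}.
\]
The following is the theorem of Avis and Devroye (2017), except that they assume
$\sigma^2<\infty$ in both parts.

\begin{theorem}\label{main}
Let $\EXP\{\xi\}=1$ and $p_1<1$. For every fixed integer $b\ge1$,
\[
\frac{R_n}{n}\to\frac1{\mu_b}
\]
in probability as $n\to\infty$. If moreover $\sigma^2<\infty$, then
\[
\mu_b\sim\sqrt{\frac{8b}{\pi\sigma^2}}\qquad\text{as } b\to\infty .
\]
\end{theorem}

\section{Preliminary results: the block view}

Let $S_r$ be the sum of $r$ independent copies of $\min(|T|,b)$. Our first lemma contains
everything that we need to know about the search.

\begin{lemma}\label{blocks}
For all positive integers $b$, $n$ and $r$,
\[
\PROB\{|T|=n,\ J(T)=r\}\le\PROB\{S_r=n\}.
\]
\end{lemma}

\begin{proof}
Let $W$ be the first block of $T$, which has length $\min(|T|,b)$, and let $W_1,\ldots,W_r$ be
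independent copies of $W$. Suppose that $w=k_1\cdots k_m$ is any block of any tree. Then rule
(\ref{stop}), applied to $w$, first holds at $j=m$. So $W=w$ precisely when the first $m$ nodes
of $T$, grown in preorder, receive $k_1,\ldots,k_m$ children. Therefore
\[
\PROB\{W=w\}=p_{k_1}\cdots p_{k_m}.
\]
Now let $t$ be a tree with $n$ nodes and $r$ blocks $w_1,\ldots,w_r$. Grouping the factors of
(\ref{product}) by block gives
\[
\PROB\{T=t\}=\PROB\{W_1=w_1,\ldots,W_r=w_r\}.
\]
Different trees have different words, so the events on the right are disjoint. On each of them
the lengths of $W_1,\ldots,W_r$ add up to $n$. Summing over $t$ proves the lemma.
\end{proof}

Next we bound the cost of conditioning on the size.

\begin{lemma}\label{size}
For every $\delta>0$ there is a $c>0$ such that $\PROB\{|T|=n\}\ge ce^{-\delta n}$ for all
admissible $n$.
\end{lemma}

\begin{proof}
Let $q_k=\PROB\{|T|=k+1\}$ be the probability that $T$ has $k$ edges. Take a tree with $k$ edges
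and replace its last leaf by a tree with $l$ edges. This deletes the final $0$ of the first word
and appends the second word, so for given $k$ and $l$ the operation is injective. By
(\ref{product}),
\[
q_{k+l}\ge q_kq_l/p_0\ge q_kq_l .
\]
Since $\sum_k(k+1)q_k=\EXP\{|T|\}=\infty$, there is an $m\ge1$ with $q_m\ge e^{-\delta m}$. In each
residue class modulo $m$ select the least $l\ge 0$ with $q_l>0$, if there is one, and let $c$ be
the smallest of these finitely many $q_l$. If $n$ is admissible, then $n-1=l+jm$ for a selected
$l$ and an integer $j\ge0$. Hence $q_{n-1}\ge q_l\,q_m^{\,j}\ge ce^{-\delta n}$.
\end{proof}

For the last lemma we recall the Tauberian theorem of Hardy, Littlewood and Karamata (Feller,
1971, Section XIII.5, Theorem 5). If $a_k\ge0$ and $\sum_{k\ge0}a_ks^k\sim A(1-s)^{-\rho}$ as
$s\uparrow1$, where $A,\rho>0$, then $a_0+\cdots+a_{b-1}\sim Ab^\rho/\Gamma(\rho+1)$ as
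$b\to\infty$.

\begin{lemma}\label{mean}
If $\sigma^2<\infty$, then $\mu_b\sim\sqrt{8b/(\pi\sigma^2)}$ as $b\to\infty$.
\end{lemma}

\begin{proof}
For $0<s<1$ let $f(s)=\EXP\{s^\xi\}$ and $g=g(s)=\EXP\{s^{|T|}\}$. Splitting $T$ at the root gives
$g=sf(g)$, and $g\uparrow1$ as $s\uparrow1$ because $T$ is finite. We have $f(1-)=f'(1-)=1$ and
$f''(1-)=\sigma^2$, so by Taylor's formula, as $s\uparrow1$,
\[
\frac{\sigma^2}{2}(1-g)^2\sim f(g)-g=(1-s)f(g)\sim1-s .
\]
It follows that
\[
\sum_{k\ge0}\PROB\{|T|>k\}\,s^k=\frac{1-g}{1-s}\sim\frac{\sqrt2}{\sigma}\,(1-s)^{-1/2}.
\]
Since $\Gamma(3/2)=\sqrt\pi/2$, the Tauberian theorem yields
\[
\mu_b=\sum_{k=0}^{b-1}\PROB\{|T|>k\}\sim\frac{\sqrt{2b}}{\sigma\,\Gamma(3/2)}
=\sqrt{\frac{8b}{\pi\sigma^2}} . \qedhere
\]
\end{proof}

\section{Proof of Theorem 1}

The second statement is Lemma~\ref{mean}. For the first, fix $\epsilon>0$ and let $B$ be the set
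of $r\in\{1,\ldots,n\}$ with $|r\mu_b-n|\ge\epsilon n$. As $1\le J(T_n)\le n$, Lemma~\ref{blocks}
gives
\begin{equation}\label{transfer}
\PROB\{|\mu_bJ(T_n)-n|\ge\epsilon n\}\le\frac{1}{\PROB\{|T|=n\}}\sum_{r\in B}\PROB\{S_r=n\}.
\end{equation}
The terms of $S_r$ are independent, lie in $[0,b]$ and have mean $\mu_b$. The inequality of
Hoeffding (1963) states that for such a sum
$\PROB\{|S_r-r\mu_b|\ge x\}\le2e^{-2x^2/(rb^2)}$ for all $x>0$. Taking $x=\epsilon n$, we see that
each of the at most $n$ terms of the sum in (\ref{transfer}) is at most $2e^{-2\epsilon^2n/b^2}$.
By Lemma~\ref{size} with $\delta=\epsilon^2/b^2$,
\[
\PROB\{|\mu_bJ(T_n)-n|\ge\epsilon n\}\le\frac{2n}{c}\,e^{-\epsilon^2n/b^2}\to0 .
\]
Since $R_n=J(T_n)-1$, the theorem follows. \qed

\section{Growing budgets and discussion}

The proof shows that, for fixed $b$, the probability that $R_n/n$ misses $1/\mu_b$ by a given
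amount is exponentially small in $n$. In Theorem~\ref{main} the tree becomes large first and the
budget afterwards, whereas in practice one may wish to choose a larger budget for a larger tree.
Inequality (\ref{transfer}) holds for all $b$ and all admissible $n$, and so it applies to this
situation as well. We only have to insert two sharper standard estimates, neither of which was
needed above.

\begin{theorem}\label{growing}
Let $\EXP\{\xi\}=1$ and $0<\sigma^2<\infty$, and let the budget $b=b(n)\ge1$ satisfy
$b=o(n/\log n)$. Then $\mu_bR_n/n\to1$ in probability. If in addition $b\to\infty$, then
$\sqrt b\,R_n/n\to\sigma\sqrt{\pi/8}$ in probability.
\end{theorem}

\begin{proof}
Along admissible $n$ we have $\PROB\{|T|=n\}\sim Cn^{-3/2}$ for a constant $C>0$ (Kolchin, 1986,
p.~105). The Chernoff bounds for independent variables in $[0,b]$ (McDiarmid, 1998, Theorem~2.3)
give, for $x>0$,
\[
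\PROB\{|S_r-r\mu_b|\ge x\}\le2\exp\left(-\frac{x^2}{2b(r\mu_b+x)}\right).
\]
Let $0<\epsilon\le1$ and $r\in B$, and take $x=|r\mu_b-n|$. Then $x\ge\epsilon n$ and
$r\mu_b+x\le n+2x\le 3x/\epsilon$, so $\PROB\{S_r=n\}\le2e^{-\epsilon^2n/(6b)}$. The right side of
(\ref{transfer}) is therefore $O\bigl(n^{5/2}e^{-\epsilon^2n/(6b)}\bigr)$, which tends to zero.
Thus $\mu_bJ(T_n)/n\to1$ in probability. As $\mu_b/n\le b/n\to0$, the same holds with $R_n$ in
place of $J(T_n)$. The last statement now follows from Lemma~\ref{mean}.
\end{proof}

Restarts are only one of the two costs of budgeting identified by Avis and Devroye. The other is
the time that workers spend waiting when the job list is empty. This depends on the length of the
list during the run, and the comparison of totals in Lemma~\ref{blocks} does not address it.

\section{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

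K.~B.~Athreya and P.~E.~Ney, {\sl Branching Processes}, Springer-Verlag, Berlin, 1972.

D.~Avis and L.~Devroye, ``An analysis of budgeted parallel search on conditional Galton-Watson
trees,'' arXiv:1703.10731, 2017.

D.~Avis and C.~Jordan, ``{\em mplrs}: a scalable parallel vertex/facet enumeration code,''
arXiv:1511.06487, 2015.

D.~Avis and C.~Jordan, ``A parallel framework for reverse search using {\em mts},''
arXiv:1610.07735, 2016.

D.~Avis and C.~Jordan, ``{\em mts}: a light framework for parallelizing tree search codes,''
arXiv:1709.07605, 2017.

A.~Dembo, P.~M\"orters and S.~Sheffield, ``Large deviations of Markov chains indexed by random
trees,'' {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~41,
pp.~971--996, 2005. Also arXiv:math/0306045.

W.~Feller, {\sl An Introduction to Probability Theory and its Applications}, vol.~II, second
edition, Wiley, New York, 1971.

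W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\sl Journal of
the American Statistical Association}, vol.~58, pp.~13--30, 1963.

V.~F.~Kolchin, {\sl Random Mappings}, Optimization Software Inc., New York, 1986.

J.-F.~Le Gall, ``Random trees and applications,'' {\sl Probability Surveys}, vol.~2,
pp.~245--311, 2005.

J.-F.~Marckert and A.~Mokkadem, ``The depth first processes of Galton-Watson trees converge to the
same Brownian excursion,'' {\sl The Annals of Probability}, vol.~31, pp.~1655--1678, 2003.

C.~McDiarmid, ``Concentration,'' in: {\sl Probabilistic Methods for Algorithmic Discrete
Mathematics}, edited by M.~Habib, C.~McDiarmid, J.~Ramirez-Alfonsin and B.~Reed, pp.~195--248,
Springer-Verlag, Berlin, 1998.

\endgroup

\end{document}
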